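# Efficient Semi-supervised Learning on Curved Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Globerson, Livni and Shalev-Shwartz showed that when data lie on $k$ algebraic manifolds, a learner that can factor the unlabeled distribution into irreducible components needs only $O(k/\epsilon)$ labels. Known factoring methods either restrict the arrangement of the manifolds and the distributions on them, or take time exponential in $k$ or in the dimension. We give an algorithm that factors the distribution exactly in time $d^{\mathrm{polylog}\,k}$, where $d$ is the dimension that a component spans in feature space. It applies to curved components of weight $1/\mathrm{poly}(k)$, including all varieties of bounded degree and all images of polynomial maps of bounded degree. The only condition on the arrangement is that the spans of any two components differ in a constant fraction of their dimensions. There is no dependence on angles, curvature, distances or densities. The proof rests on a theorem about higher secant varieties: low-degree polynomials can hardly distinguish short sums of points on a manifold from arbitrary points of its span.

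## 1. Introduction

Manifold based semi-supervised learning (SSL) rests on two claims. The first is that few labels are needed once the manifolds that carry the data are known. The second is that these manifolds can be found from unlabeled examples.

Globerson et al. (2017) proved the first claim for the hypothesis class of algebraic sets, with no assumption relating the target to the distribution. An algebraic set contains either all or almost none of each irreducible component of the distribution. A learner that knows the $k$ components therefore has only $k$ bits left to learn, while a supervised learner may need arbitrarily many labels.

For the second claim, they proposed to map the data to a space of monomials and run subspace clustering there. As they pointed out, this is justified only when the conditions of the clustering algorithm hold. Those conditions typically ask for well separated angles and for points spread evenly over each subspace. The image of a manifold in monomial space is instead a thin curved subset of its span, and the angles between the spans can be arbitrarily small.

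Here we prove the second claim for a broad class of curved manifolds, of any intrinsic dimension. Our algorithm finds the components in quasi-polynomial time. They may cross each other, be singular, lie arbitrarily close together and carry arbitrary densities. To our knowledge, all earlier guarantees in this generality are exponential in the number of components or in their dimension. The resulting learner uses $O(k/\epsilon)$ labels on a family of distributions where supervised learning needs $\Omega(kd)$.

The algorithm adds data points together. For flat components the idea is elementary: a sum of two points from one subspace stays in that subspace, whereas sums from two different subspaces fill a larger one. Curvature destroys this argument. If an $r$-dimensional manifold spans $d$ dimensions, its sums need about $d/r$ terms to fill the span. So many points come from one component with probability only about $k^{-d/r}$.

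Our main technical result removes this obstacle. As seen by polynomials of degree $D$, the span is already half filled by sums of $D^{1-c}$ points, whatever the dimension. Because the number of summands is sublinear in $D$, the cost of guessing them is smaller than the signal they produce. The same result gives a polynomial time algorithm for locating a curved component of constant weight among arbitrary outliers.

## 2. Related Work

Whether unlabeled data help without compatibility assumptions was asked by Ben-David et al. (2008). Separations were given by Darnstädt et al. (2013), Globerson et al. (2017) and Golovnev et al. (2019). These results concern the number of labels. Our concern is the computation needed to obtain the saving.

For flat components, generalized PCA (Vidal et al., 2005) handles every arrangement, using polynomials of degree $k$. RANSAC takes time exponential in $d$ (see Arias-Castro and Wang, 2017). The analyses of Soltanolkotabi and Candès (2012) and Park et al. (2014) give polynomial time under metric conditions on the subspaces and the points. For curved components, local methods (Goldberg et al., 2009) need a sample exponential in the intrinsic dimension. Interpolating the equations of the union and factoring them can again require degree $k$.

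The closest algorithms use tensor powers of the data. Hardt and Moitra (2013) recover a subspace from linear dependencies among the points, and we use their test as our last step. Bhaskara et al. (2019) apply this test to tensor powers, which allows a small fraction of inliers when the outliers are randomly perturbed in the whole space. Chandra et al. (2024) cluster subspaces whose tensor powers are linearly independent. The idea that a dimension count in degree $\log k$ constrains a mixture of $k$ components appears in Diakonikolas and Kane (2020); see also Nie and Wang (2015).

Independence of tensor powers can fail badly in our setting. Take a manifold $V$ and $k$ distinct numbers $t_j$, and let $V_j=\{(v,t_jv):v\in V\}$. The spans of the $V_j$ meet pairwise only at the origin. Yet every polynomial of degree below $k$ that vanishes on their union also vanishes on all of $\{(v,tv):v\in V,\ t\in\mathbb R\}$.

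List-decodable subspace recovery (Raghavendra and Yau, 2020; Bakshi and Kothari, 2021) allows arbitrary outliers. It requires sum-of-squares certificates of anti-concentration or hypercontractivity for the inliers. Our Theorem 6 replaces these by an algebraic condition, and returns a slightly larger subspace.

Our bound on secant varieties uses three known tools. Passing to the lowest terms of power series is standard in the theory of Newton–Okounkov bodies (Kaveh and Khovanskii, 2012). Sturmfels and Sullivant (2006) studied secant varieties through leading monomials and partitions into chains. Passing to a spread subfamily is familiar from the work of Alweiss et al. (2021) on sunflowers. What we add is a random monomial order that yields a bound for every manifold of bounded order, independently of its dimension.

## 3. Problem setup

Let $\mathcal H_{\rm alg}$ be the class of indicators of real algebraic sets. A semi-supervised learner receives labeled examples and may also draw unlabeled examples from the marginal $P$. Running time counts arithmetic operations and comparisons on real numbers, draws from $P$, and draws of standard Gaussians.

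**Definition 1 (Irreducible distribution)** *A distribution $Q$ on $\mathbb R^n$ is irreducible if every polynomial vanishes with probability $0$ or $1$ under $Q$. Its support $V$ is the smallest algebraic set of probability $1$. Its span is the linear span of $V$.*

Any density on a connected real-analytic manifold is irreducible, as is any polynomial image of an irreducible distribution. The non-degenerate distributions of Globerson et al. (2017) are mixtures of irreducible distributions, one for each irreducible component of the support.

### 3.1. The Order of a Manifold

We measure the complexity of a component by the number of derivatives needed to reach all of its span. This is the usual notion of nondegeneracy for manifolds (Kleinbock and Margulis, 1998), taken relative to the span.

**Definition 2 (Order)** *A set $V\subseteq\mathbb R^n$ has order at most $T$, where $T\ge1$, if there is an analytic map $\varphi$ from a neighborhood of $0$ in some $\mathbb R^r$ into $V$ whose partial derivatives at $0$, of orders $0,\dots,T$, span $\operatorname{span}V$. The order of an irreducible distribution is that of its support.*

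Subspaces have order $1$, and linear maps do not increase the order. Let $\phi_e$ map a point to its vector of monomials of degree at most $e$. Two general families have bounded order, both before and after applying $\phi_e$.

- **Polynomial images.** The image of any density under a polynomial map of degree $t$ has order at most $t$, and at most $et$ after applying $\phi_e$. This covers polynomial generative models, graphs of polynomial maps, and low-rank matrices. The algebraic degree of such a set can be exponential in its dimension.
- **Varieties of bounded degree.** Let $V$ be an irreducible algebraic set whose complexification has degree $\Delta$. By Bézout's theorem, a polynomial of degree at most $e$ that vanishes to order greater than $e\Delta$ along $V$ at a smooth point vanishes on all of $V$. Hence $\phi_e(V)$ has order at most $e\Delta$.

**Definition 3 (The class $\mathcal P(\alpha,\gamma,T,d)$)** *For $\alpha,\gamma\in(0,1]$, this class consists of the mixtures $\sum_{j=1}^kp_jQ_j$ with all $p_j\ge\alpha$, where each $Q_j$ is irreducible of order at most $T$, its span $U_j$ has dimension $d_j\in[1,d]$, and*
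$$\dim(U_i+U_j)\ge(1+\gamma)\min\{d_i,d_j\}\qquad\text{for all }i\ne j.$$

The last condition involves only ranks, so it is invariant under invertible linear maps. It permits large intersections, and also nested spans, such as a full-dimensional background component. After applying $\phi_e$, the number $\dim(U_i+U_j)-d_j$ counts the equations of degree at most $e$ that hold on component $j$, modulo those that also hold on component $i$. Thus components with the same span in the input space can be separated in feature space.

### 3.2. Main Results

The algorithms below are given the parameters $\alpha,\gamma,T,d$ and $\delta$.

**Theorem 4** *Let $\lambda=\frac2\gamma\log_2\frac2\alpha$. There is an algorithm that, given samples from any $P\in\mathcal P(\alpha,\gamma,T,d)$ on $\mathbb R^n$, outputs exactly $\{U_1,\dots,U_k\}$ with probability at least $1-\delta$, in time*
$$\mathrm{poly}(n,\log(1/\delta))\cdot(2d)^{\lambda^{O(T^2)}}.\tag{1}$$
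*Almost surely, the smallest of these subspaces that contains a point drawn from $Q_j$ is $U_j$.*

For fixed $T,\gamma$ and weights at least $1/\mathrm{poly}(k)$, the last factor is $d^{\mathrm{polylog}\,k}$. The consequence for learning is as follows.

**Theorem 5** *(i) Suppose the image of $P$ under $\phi_e$ is a mixture of $k$ components in $\mathcal P(\alpha,\gamma,T,d)$. A semi-supervised learner can learn every target in $\mathcal H_{\rm alg}$ to error $\epsilon$, with probability $1-\delta$, from $\lceil(k+\ln(2/\delta))/\epsilon\rceil$ labels. In the agnostic case $O((k+\log(1/\delta))/\epsilon^2)$ labels suffice. The running time is (1) times $\mathrm{poly}(1/\epsilon)$, where $n$ is the number of features.*

*(ii) Let $k$ be even, $r,T\ge1$ and $d=\binom{r+T}{T}$. For every supervised learner with a sample of size at most $kd/4$, there are a distribution as in (i), with $e=1$, $\alpha=1/k$ and $\gamma=1$, and a target in $\mathcal H_{\rm alg}$, on which its expected error exceeds $1/5$.*

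Our last result assumes nothing about the data outside one component.

**Theorem 6** *Let $P=\alpha Q+(1-\alpha)P'$, where $P'$ is arbitrary and $Q$ is irreducible of order at most $T$, with a span $U$ of dimension $d$. For any $\gamma\in(0,1]$, an algorithm running in time*
$$\mathrm{poly}(n,\log(1/\delta))\cdot(2d)^{(2T/(\alpha\gamma))^{O(T)}}$$
*outputs a list of subspaces of dimension less than $(1+\gamma)d$, one of which contains $U$ with probability at least $1-\delta$. The length of the list is bounded independently of $n$ and $d$.*

## 4. Sums of Points on a Manifold

### 4.1. Spaces of Powers

We regard a vector $x\in\mathbb R^n$ as a linear form in $n$ symbols. Then $x^D$ belongs to the space $\mathrm{Sym}^D\mathbb R^n$ of forms of degree $D$. For subspaces $F,G$ of forms, $FG$ denotes the span of their pairwise products. If $\dim U=d$, then $\mathrm{Sym}^DU$ has dimension
$$h(d,D)=\binom{d+D-1}{D}\le d^D.$$
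Put $E_m(V)=\operatorname{span}\{x^m:x\in V\}$, with $E_0(V)=\mathbb R$, and
$$E_D(V_1,\dots,V_s)=\sum_{m_1+\dots+m_s=D}E_{m_1}(V_1)\cdots E_{m_s}(V_s).$$
We write $E_D(V;s)$ when all $s$ sets equal $V$. Its dimension is the Hilbert function, in degree $D$, of the $s$-th secant variety of $V$.

A *random sum* of points $x_1,\dots,x_s$ is $z=\sum_ig_ix_i$, with fresh independent standard Gaussians $g_i$. Suppose the $x_i$ are independent and have irreducible distributions with supports $V_i$. Lemma 11 in Appendix A shows that for every fixed subspace $L$, almost surely
$$z^D\in L\iff E_D(V_1,\dots,V_s)\subseteq L.\tag{2}$$
A single membership test therefore gives information about the components from which the points came.

These tests need no expansion into monomials. The standard inner product on symmetric tensors satisfies $\langle x^D,y^D\rangle=\langle x,y\rangle^D$. So membership in the span of $N$ powers is decided by the ranks of Gram matrices, in time $\mathrm{poly}(n,N,D)$.

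### 4.2. The Filling Theorem – Statement and Proof Sketch

For $s\ge D$, the space $E_D(V;s)$ is all of $\mathrm{Sym}^D(\operatorname{span}V)$. We need a comparable statement when $s$ is much smaller than $D$.

**Theorem 7 (Filling)** *Let $V$ have order at most $T$ and a span of dimension $d$. If $R$ is a positive integer and $(16T^2R)^{6T}\le D\le Rs$, then*
$$\dim E_D(V;s)\ge\tfrac12\,h(d,D).$$

In particular, $s\ge32T^2D^{1-1/(6T)}$ summands always suffice. The exponent is optimal up to the constant $6$. Indeed, for the image of the map listing all monomials of degree exactly $T$ in $r$ variables, $\dim E_D(V;s)\le h(sr,TD)$. As $r\to\infty$, the ratio of this bound to $h(d,D)$ tends to $s^{TD}(T!)^DD!/(TD)!$, which is below $1/2$ if $s\le D^{1-1/T}/6$.

The full proof is in Appendix B. It has two steps.

**Step 1:** We expand $V$ in a power series and index a basis of its span by exponent vectors of degree at most $T$. We give each variable a color and a height, and use them to define a monomial order. Certain sequences of exponents, called chains, give leading monomials of the spaces $E_m(V)$. A monomial that splits into $s$ chains is then a leading monomial of $E_D(V;s)$.

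**Step 2:** With random colors and heights, any multiset of $D$ exponents splits into at most $s/2$ chains in expectation. Some choice therefore works for half of all monomials.

## 5. Upper Bound for the Semi-supervised Learner

We fix the parameters
$$\ell=\lceil\log_2(2/\alpha)\rceil,\quad q=\lceil8/\gamma\rceil,\quad m=2q\ell,\quad b=(16T^2m^T)^{6T},\quad s=qb,\quad D=m^Ts.$$
Then $\ell D=\lambda^{O(T^2)}$ and $bm=2s\ell\le D/2$. Put $h=h(d,D)$ and $N=\lceil8h\alpha^{-2s}\rceil$. Since $1/\alpha\le2^{\ell-1}$ and $s\ge8$,
$$N\le9h\alpha^{-2s}<\tfrac12h\,2^{bm}.\tag{3}$$
We also use $h(d,j)/h(d,j-1)=(d+j-1)/j$, which gives
$$h(d,D-i)\ge h(d,D)\Big(\frac D{3d}\Big)^i\qquad\text{whenever }d\ge D\text{ and }0\le i\le D/2.\tag{4}$$

Sums from a single component generate a space of dimension at most $h$. The next lemma shows that a small fraction of summands from other components makes the space much larger.

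**Lemma 8** *Let $V,V_1,\dots,V_b$ have order at most $T$. Suppose $U=\operatorname{span}V$ has dimension $d\ge D$, and $\dim(U+\operatorname{span}V_i)\ge(1+\gamma)d$ for all $i$. Then*
$$\dim\big(E_{D-bm}(V;s)\,E_m(V_1)\cdots E_m(V_b)\big)>N.$$

**Proof** Let $F=E_{D-bm}(V;s)$. Since $b\le D-bm\le m^Ts$, Theorem 7 applies with $R=m^T$. Together with (4) it gives $\dim F\ge\frac h2(D/3d)^{bm}$.

Let $\bar V_i$ be the image of $V_i$ in $\mathbb R^n/U$. It has order at most $T$ and spans at least $\gamma d$ dimensions. By Lemma 13, $\dim E_m(\bar V_i)\ge(\gamma d/m^T)^m$. By Lemma 12(i), the product of these $b$ spaces has dimension at least $(\gamma d/(m^Tb))^{bm}$. By Lemma 12(ii), the dimension in the statement is at least
$$\frac h2\Big(\frac{\gamma D}{3m^Tb}\Big)^{bm}=\frac h2\Big(\frac{\gamma q}3\Big)^{bm}\ge\frac h2\,2^{bm}.$$
Now apply (3). ■

**Definition 9 (The procedure $\mathrm{Find}(d)$)** *If $d<D$, return the span of $d$ fresh points. Otherwise:*

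1. *Form $N$ random sums $z_1,\dots,z_N$, each of $2s$ fresh points. Let $L=\operatorname{span}\{z_1^D,\dots,z_N^D\}$.*
2. *Draw a tuple $X$ of $s$ fresh points.*
3. *Draw $\lceil16d\alpha^{-s}\rceil$ further tuples $Y$ of $s$ fresh points. Accept $Y$ if a random sum $z$ of the $2s$ points of $X$ and $Y$ satisfies $z^D\in L$.*
4. *Take the first point from each of the first $2d$ accepted tuples, and fail if there are too few tuples. Among these points, keep those that lie in the span of the others. Return the span of the points kept.*

**Lemma 10** *Let $P$ be a finite mixture of irreducible distributions of order at most $T$. Suppose one component has weight at least $\alpha$ and a span $U$ of dimension $d$, and every other span $U_i$ satisfies $\dim(U+U_i)\ge(1+\gamma)d$. Then $\mathrm{Find}(d)$ returns $U$ with probability at least $\alpha^D/2$.*

**Proof** Let $V$ be the support of the distinguished component. The *type* of a sampled point is the index of its component. Call the point *native* if it comes from the distinguished component, and *foreign* otherwise. By Lemma 11, any $d$ native points almost surely span $U$. This settles the case $d<D$.

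Let $d\ge D$. By Chebyshev's inequality, a binomial variable with mean at least $8j$, where $j\ge1$, is at least $j$ with probability at least $5/6$. So with this probability at least $h$ of the sums $z_i$ consist only of native points. Since $\dim E_D(V;2s)\le h$, Lemma 11 then gives
$$E_D(V;2s)\subseteq L.\tag{5}$$
Independently, $X$ is entirely native with probability at least $\alpha^s$. Condition on this event and on a subspace $L$ satisfying (5).

By (2), almost surely a tuple $Y$ with types $\tau_1,\dots,\tau_s$ is accepted exactly when
$$E_D(V,\dots,V,V_{\tau_1},\dots,V_{\tau_s})\subseteq L,$$
where $V$ is repeated $s$ times. Acceptance is thus a symmetric function of the types. By (5), an entirely native tuple is accepted. A tuple with at least $b$ foreign points is rejected, because the space on the left then contains the space of Lemma 8, whereas $\dim L\le N$.

With probability at least $5/6$, at least $2d$ tuples are accepted. Condition on which tuples are accepted. By symmetry, the first point of an accepted tuple is foreign with probability at most $b/s\le\gamma/8$. The expected number of foreign points among the $2d$ points in step 4 is therefore at most $\gamma d/4$. With probability at least $3/4$ there are fewer than $\gamma d$ of them, and then at least $d+1$ points are native.

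The selection depends only on $L$ and the types. So, given these, the selected points are independent draws from their components. Any $d$ of the native points span $U$, so each native point lies in the span of the others. Each foreign component spans at least $\gamma d$ dimensions modulo $U$. Applying Lemma 11 to the foreign points one at a time shows that they are linearly independent modulo $U$. Hence no foreign point lies in the span of the other points, and step 4 returns $U$.

The success probability is at least $\frac56\cdot\alpha^s\cdot\frac56\cdot\frac34\ge\alpha^D/2$. ■

**Proof of Theorem 4** We work in stages $d'=1,\dots,d$. Suppose that before stage $d'$ we have found exactly the spans of dimension less than $d'$. Discard every sample that lies in one of them. By Lemma 11, this almost surely discards exactly the points of the corresponding components. The remaining mixture has weights at least $\alpha$ and spans of dimension at least $d'$. Each of its components with $d_j=d'$ satisfies the hypothesis of Lemma 10.

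Run $\mathrm{Find}(d')$ on this mixture $\lceil2\alpha^{-D}\ln(3/(\alpha\delta))\rceil$ times. Draw $\lceil\alpha^{-1}\ln(3/(\alpha\delta))\rceil$ further points from it. Keep the outputs that have dimension $d'$ and contain one of these points. Almost surely, a kept output contains the whole span of that point's component, and so equals it. A given span of dimension $d'$ is missed with probability at most $2\alpha\delta/3$. Since $k\le1/\alpha$, these failures have total probability at most $2\delta/3$ over all stages.

The mass that is not discarded is either $0$ or at least $\alpha$. Let $M$ bound the total number of points requested in all stages. We stop if $\lceil\alpha^{-1}\ln(3M/\delta)\rceil$ successive draws are discarded. This stops too early with probability at most $\delta/3$. The running time is polynomial in $n$, $d^D$, $2^{\ell D}$ and $\log(1/\delta)$, which gives (1).

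Finally, a point from $Q_j$ almost surely lies in $U_i$ only if $U_j\subseteq U_i$, and the spans are distinct. ■

**Proof of Theorem 5(i)** Apply Theorem 4 in feature space with confidence $\delta/2$. Assign each point to the smallest span that contains it. Up to null sets, this identifies its component. Every member of $\mathcal H_{\rm alg}$ is almost surely constant on each component, by Definition 1. It therefore agrees almost surely with one of the $2^k$ labelings of the resulting cells. A majority vote in each cell minimizes the empirical error over these labelings, and the usual bounds for finite classes apply. This last step is the $\mathcal P_k$-ERM of Globerson et al. (2017). ■

## 6. Lower Bound for the Supervised Learner

We check that our assumptions leave room for a large gap. As in Globerson et al. (2017), the hard distributions lie on random polynomial graphs. We place the graphs in nearby pairs, which allows a direct Gaussian computation.

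**Proof of Theorem 5(ii)** Let $\psi=\phi_T:\mathbb R^r\to\mathbb R^d$. Let $A_1,\dots,A_{k/2}$ be independent $d\times d$ matrices of standard Gaussians, and let $\eta>0$. An example is
$$\big(\psi(u),\ (A_i+y\eta I)\psi(u)\big),$$
where $i\in[k/2]$ and $y\in\{-1,1\}$ are uniform, $u$ is standard Gaussian, and all three are independent. Each pair $(i,y)$ gives an irreducible component of order at most $T$, whose span is the graph of $A_i+y\eta I$. Almost surely these graphs meet pairwise only at $0$. The distribution then lies in $\mathcal P(1/k,1,T,d)$. So does its image under $\phi_1$, since $\psi$ already has a constant coordinate. Let the target be the union of the graphs with $y=1$, so that the label is $y$.

The expected number of training examples with the same index $i$ as the test example is at most $d/2$. With probability at least $1/2$ there are at most $d-1$. In that case the test vector $\psi(u)$ almost surely has a positive distance $\sigma$ from the span of their $\psi$-vectors.

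Condition on all indices, all the $u$'s and the labeled training sample. Then $A_i\psi(u)$ is Gaussian with covariance $\sigma^2I$ and is independent of the test label. That label shifts its mean by $\pm\eta\psi(u)$. Any prediction thus errs with probability at least $\Phi(-\eta\|\psi(u)\|/\sigma)$, where $\Phi$ is the normal distribution function. The law of $\|\psi(u)\|/\sigma$ does not depend on $\eta$. By dominated convergence, the expected error exceeds $1/5$ for small $\eta$. It remains to fix matrices $A_i$ for which this holds. ■

## 7. An Algorithm for Arbitrary Outliers

Lemma 8 uses the bounded order of the other components. We can dispense with that assumption at the price of a larger ratio $D/s$.

**Proof of Theorem 6** In this proof put
$$R=\lceil60/(\gamma\alpha^2)\rceil,\quad s=(16T^2R)^{6T},\quad D=Rs,\quad h=h(d,D),\quad N=\lceil8h\alpha^{-2s}\rceil.$$
It suffices to give a trial that succeeds with probability at least $\alpha^D/2$. We then repeat it $\lceil2\alpha^{-D}\ln(1/\delta)\rceil$ times and discard outputs of too large a dimension. If $d<D$, the trial returns the span of $d$ fresh points.

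Otherwise, construct $L$ as in step 1 of Definition 9. Draw fresh points $x_1,\dots,x_{2s}$ and $y_1,\dots,y_M$, where $M=\lceil8d/\alpha\rceil$. Start with $I=\emptyset$, and for $j=1,\dots,M$ do the following. Let $z$ be a random sum of $x_1,\dots,x_s$. Let $v$ be a random sum of $x_{s+1},\dots,x_{2s}$ and the points $y_i$ with $i\in I\cup\{j\}$. Add $j$ to $I$ if $z^{D-s}v^s\in L$. At the end, return $W=\operatorname{span}\{y_i:i\in I\}$.

By interpolation, $z^{D-s}v^s$ is an explicit combination of the powers $(z+tv)^D$ for $t=0,\dots,D$. So the test is again a Gram matrix computation, and the running time is as claimed.

Let $V$ be the support of $Q$. With probability at least $(5/6)^2\alpha^{2s}\ge\alpha^D/2$, the inclusion (5) holds, all the $x_i$ come from $Q$, and the $y_i$ that lie in $U$ span $U$. Condition on this event, on $L$, and on the $y_i$.

Let $F=E_{D-s}(V;s)$. For $J\subseteq[M]$, let $U_J=U+\operatorname{span}\{y_i:i\in J\}$. When $v$ is formed using $J$, the possible values of $v^s$ span $\mathrm{Sym}^sU_J$, because their span contains every product of $s$ vectors from $V\cup\{y_i:i\in J\}$. By Lemma 11, almost surely, for all steps and all $J$ simultaneously, the test is passed exactly when
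$$F\cdot\mathrm{Sym}^sU_J\subseteq L.\tag{6}$$
By (5), this holds for $J=\emptyset$. Hence it holds for $J=I$ throughout the trial. Adding a point of $U$ does not change $U_J$, so all such points are accepted. Thus $W=U_I\supseteq U$.

Suppose $c=\dim W-d\ge\gamma d$. Theorem 7, (4), Lemma 12(ii) and the inequality $h(c,s)\ge(c/s)^s$ show that the left side of (6) has dimension at least
$$\frac h2\Big(\frac D{3d}\Big)^s\Big(\frac{\gamma d}s\Big)^s\ge\frac h2\Big(\frac{20}{\alpha^2}\Big)^s>N.$$
This contradicts $\dim L\le N$. ■

## 8. Discussion

For components of bounded order with separated spans, the label savings found by Globerson et al. (2017) can be obtained from a finite unlabeled sample in quasi-polynomial time. The method never looks for nearby points, which is why its cost is not exponential in the intrinsic dimension.

The result has limits. The data lie exactly on the manifolds, as in the original model, and we prove no tolerance to noise. The unlabeled sample is quasi-polynomial, and the exponents are far too large for practical use. We do not know whether polynomial time is possible in Theorem 4, or whether the exponent in Theorem 6 can be made polylogarithmic in $1/\alpha$.

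Some separation seems necessary. Samples of learning with errors (Regev, 2009) with a short secret, read as integer vectors, lie on polynomially many parallel hyperplanes. This corresponds to $\gamma\approx1/d$. It is an analogy rather than a reduction, since those samples are discrete.

## Appendix A. Preliminaries

### A.1. Generic Samples

**Lemma 11** *Let $x_1,\dots,x_s$ be independent, with irreducible distributions supported on $V_1,\dots,V_s$. Let $\Psi$ be a polynomial map into a vector space. Put $\xi=\Psi(x_1,\dots,x_s)$ and $E=\operatorname{span}\Psi(V_1\times\dots\times V_s)$. For a fixed subspace $L$, the event $\xi\in L$ has probability $1$ if $E\subseteq L$, and probability $0$ otherwise. Any $\dim E$ independent copies of $\xi$ almost surely span $E$. For the $D$-th power of a random sum, $E=E_D(V_1,\dots,V_s)$.*

**Proof** The case $E\subseteq L$ is clear. Otherwise, choose a linear functional that vanishes on $L$ but not on $E$, and let $f$ be its composition with $\Psi$. Then $f(v_1,\dots,v_s)\ne0$ for some $v_i\in V_i$. By irreducibility and the minimality of $V_1$, almost surely $f(x_1,v_2,\dots,v_s)\ne0$. Condition on $x_1$, replace $v_2$ by $x_2$, and continue. We obtain $f(x_1,\dots,x_s)\ne0$ almost surely, so $\xi\notin L$.

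Consequently each new copy of $\xi$ enlarges the span of the previous ones until that span is $E$. For random sums, regard the Gaussians as further irreducible variables, with support $\mathbb R$. The coefficients of $(\sum_i g_iv_i)^D$, as a polynomial in $g$, are nonzero multiples of the products $\prod_i v_i^{m_i}$. These span $E_D(V_1,\dots,V_s)$. ■

### A.2. Products of Subspaces

Fix a total order on monomials that is compatible with multiplication. The leading monomial of a nonzero form is its largest one. Leading monomials multiply. The dimension of a subspace equals the number of distinct leading monomials of its nonzero elements.

**Lemma 12** *(i) If $F_1,\dots,F_b\subseteq\mathrm{Sym}^m\mathbb R^n$, then $\dim(F_1\cdots F_b)\ge b^{-bm}\prod_i\dim F_i$.*

*(ii) Let $F\subseteq\mathrm{Sym}^iU$ and $G\subseteq\mathrm{Sym}^j\mathbb R^n$, and let $\bar G$ be the image of $G$ in $\mathrm{Sym}^j(\mathbb R^n/U)$. Then $\dim(FG)\ge\dim F\cdot\dim\bar G$.*

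**Proof** (i) Any product of leading monomials, one from each $F_i$, is a leading monomial of the product space. A monomial of degree $bm$ has at most $b^{bm}$ ordered factorizations into $b$ monomials.

(ii) Identify $\mathbb R^n/U$ with a complement $U'$ of $U$. Take a basis $(f_\mu)$ of $F$, and elements $(g_\nu)$ of $G$ whose images $(\bar g_\nu)$ form a basis of $\bar G$. The part of $f_\mu g_\nu$ of degree $j$ in the symbols of $U'$ is $f_\mu\bar g_\nu$. These products are linearly independent, since the two factors use disjoint symbols. ■

## Appendix B. Proof for Theorem 7

### B.1. Reduction to Exponents

Let $U=\operatorname{span}V$, and let $\varphi$ be as in Definition 2. Let $\prec$ be the graded lexicographic order on $\mathbb N^r$. Composing a nonzero linear functional on $U$ with $\varphi$ gives a nonzero power series whose $\prec$-lowest exponent has degree at most $T$. By Gaussian elimination, some basis of functionals has distinct lowest exponents.

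Let $A\subset\mathbb N^r$ be the set of these $d$ exponents, and let $(\mathbf e_a)_{a\in A}$ be the dual basis of $U$. Then
$$\varphi(u)=\sum_{a\in A}f_a(u)\,\mathbf e_a,$$
where $f_a$ has lowest exponent $a$. Monomials of degree $m$ in this basis correspond to multisets $\Gamma$ of $m$ elements of $A$. Write $\mathbf e^\Gamma$ for the monomial and $\Sigma\Gamma\in\mathbb N^r$ for the sum of the multiset. Call a monomial order *adapted* if it first compares the sums $\Sigma\Gamma$ under $\prec$.

**Lemma 13** *Fix an adapted order. If $\mathbf e^\Gamma$ is the largest monomial of degree $m$ among those with sum $\Sigma\Gamma$, then it is a leading monomial of $E_m(V)$. In particular, $\dim E_m(V)\ge(d/m^T)^m$.*

**Proof** Put $c=\Sigma\Gamma$. The analytic map $\varphi(u)^m$ takes values in $E_m(V)$, so its Taylor coefficient at $u^c$ belongs to $E_m(V)$. In this form, the coefficient of $\mathbf e^{\Gamma'}$ is a positive multiple of the coefficient of $u^c$ in $\prod_{a\in\Gamma'}f_a$. That product has lowest exponent $\Sigma\Gamma'$. So the coefficient is zero if $\Sigma\Gamma'\succ c$, and nonzero if $\Sigma\Gamma'=c$. The leading monomial is therefore $\mathbf e^\Gamma$.

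Thus $\dim E_m(V)$ is at least the number of distinct sums of $m$ elements of $A$. There are $d^m$ ordered tuples. A given sum has degree at most $Tm$, and its units can be distributed among $m$ summands in at most $m^{Tm}$ ways. ■

### B.2. Defining the Monomial Order

Let $B$ be a positive integer and $K=T^2B$. A *marking* gives each variable $v\in[r]$ a color $\chi(v)\in[K]$ and a height $\theta(v)\in[B]$. The *pattern* of an exponent $a$ is the vector $\pi(a)\in\mathbb N^K$ with $\pi(a)_c=\sum_{v:\chi(v)=c}a_v$. Call $a$ *rainbow* if the variables that occur in it have distinct colors.

A *chain* is either a single exponent, or a sequence $a_1,\dots,a_m$ of rainbow exponents with a common pattern $\pi$ and the following property. For each color $c$ with $\pi_c>0$, let $v_{i,c}$ be the variable of that color in $a_i$. Then $v_{1,c},\dots,v_{m,c}$ are either all equal or have strictly increasing heights.

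Define the weight
$$w(a)=\big(-\|\pi(a)\|_2^2,\ \ \|a\|_2^2,\ \ \langle\theta,a\rangle^2\big)\in\mathbb Z^3,$$
and order $\mathbb Z^3$ lexicographically. Order monomials first by $\Sigma\Gamma$, then by $\sum_{a\in\Gamma}w(a)$, and finally by a fixed lexicographic order. Each criterion is compatible with multiplication, so this is an adapted order.

**Lemma 14** *If $\Gamma=\{a_1,\dots,a_m\}$ is a chain of elements of $A$, then $\mathbf e^\Gamma$ is a leading monomial of $E_m(V)$.*

**Proof** Let $a_1',\dots,a_m'$ have the same sum as the chain and at least the same total weight. By Lemma 13, it suffices to show that they are a permutation of the chain. This is clear for $m=1$, so let $m\ge2$.

The patterns $\pi(a_i')$ sum to $m\pi$. By strict convexity, $\sum_i\|\pi(a_i')\|_2^2\ge m\|\pi\|_2^2$, with equality only if they all equal $\pi$. The first coordinate of the weight forces equality.

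Next, $\|a_i'\|_2^2\le\|\pi\|_2^2=\|a_i\|_2^2$, with equality only if $a_i'$ is rainbow. The second coordinate forces equality for all $i$. So for each color $c$ with $\pi_c>0$, the exponent $a_i'$ contains exactly one variable $v_{i,c}'$ of that color, with multiplicity $\pi_c$. Since the sums agree, $(v_{i,c}')_i$ is a rearrangement of $(v_{i,c})_i$.

The third coordinate of the total weight is
$$\sum_{c,c'}\pi_c\pi_{c'}\sum_i\theta(v_{i,c}')\,\theta(v_{i,c'}').$$
By the rearrangement inequality, each inner sum is at most its value for the chain. For two colors whose heights strictly increase along the chain, equality holds only if both are rearranged by the same permutation. The other colors use a single variable. Hence the $a_i'$ are a permutation of the $a_i$. ■

### B.3. Partitioning into Chains

**Lemma 15** *Let $\Gamma$ be a multiset of $D\ge(2TB)^{6T}$ exponents of degree at most $T$. Choose all colors and heights independently and uniformly. Then the least number of chains that partition $\Gamma$ has expectation at most $4TD/B$.*

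**Proof** Describe an exponent by its *word*, the increasing list of the variables that occur in it, and its *shape*, the list of their multiplicities. A shape is a composition of an integer between $0$ and $T$, so there are at most $2^T$ shapes. Put $\kappa=2T^2KB^3=2T^4B^4$.

*Splitting into blocks.* This step does not depend on the marking. Fix a shape, and let $\Gamma_0$ be the elements of that shape not yet removed. A *partial word* $\omega$ prescribes the variables in $|\omega|$ of the positions. Let $\Gamma_0(\omega)$ be the elements that match it. While $|\Gamma_0|\ge B\kappa^T$, choose $\omega$ to maximize $\kappa^{|\omega|}|\Gamma_0(\omega)|$, and remove the block $H=\Gamma_0(\omega)$. Comparing $\omega$ with the empty word, and with its own extensions, gives two properties:

- $|H|\ge B$.
- Prescribing the variables in $j$ further positions leaves at most $\kappa^{-j}|H|$ elements of $H$.

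When all shapes have been processed, at most $2^TB\kappa^T$ elements remain. This is at most $D/B$, because
$$2^TB^2\kappa^T=4^TT^{4T}B^{4T+2}\le(2TB)^{6T}.$$
Each remaining element forms its own chain. It now suffices to partition each block $H$ into at most $(T+2)|H|/B$ chains in expectation, since $T+3\le4T$.

An element fails to be rainbow with probability at most $\binom T2/K\le1/B$. Such elements form their own chains, at an expected cost of at most $|H|/B$. Let $t$ be the number of positions that $\omega$ leaves free. If $t=0$, all elements of $H$ are equal. When rainbow, they form one chain, and $1\le|H|/B$. Assume from now on that $t\ge1$.

*Signatures are evenly distributed.* The *signature* of an element of $H$ lists the colors and heights in its free positions. It has $S=(KB)^t$ possible values. Let $N_\sigma$ count the elements of $H$ with signature $\sigma$, and let $\mu=|H|/S$.

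Take $a,a'\in H$, and suppose exactly $j$ free positions of $a'$ hold variables that occur in $a$. The marks in the other $t-j$ free positions of $a'$ are independent of each other and of the marks of $a$. The two signatures therefore agree with probability at most $(KB)^j/S$. For fixed $a$, the second property of $H$ bounds the number of such $a'$ by $\binom tjT^j\kappa^{-j}|H|$. Summing over ordered pairs, including equal ones,
$$\mathbb E\sum_\sigma N_\sigma^2\le\frac{|H|^2}S\Big(1+\frac{TKB}\kappa\Big)^t=\frac{|H|^2}S\Big(1+\frac1{2TB^2}\Big)^t\le\frac{|H|^2}S\Big(1+\frac1{B^2}\Big).$$
Since $\sum_\sigma(N_\sigma-\mu)^2=\sum_\sigma N_\sigma^2-|H|^2/S$, the Cauchy–Schwarz inequality gives
$$\mathbb E\sum_\sigma|N_\sigma-\mu|\le|H|/B.\tag{7}$$

*Chains along diagonals.* Two signatures lie on the same *diagonal* if their colors agree and their height vectors differ by a multiple of $(1,\dots,1)$. Each diagonal contains a signature in which some height is $1$. So there are at most $tS/B$ diagonals.

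Rainbow elements of $H$ with distinct signatures on one diagonal form a chain. Indeed, they have the same shape and the same color in every position. In a prescribed position they share a variable. Once they are sorted along the diagonal, their heights strictly increase in every free position.

The rainbow elements on a diagonal therefore split into at most $\max_\sigma N_\sigma\le\mu+\sum_\sigma|N_\sigma-\mu|$ chains, where $\sigma$ ranges over that diagonal. Summing over diagonals and using (7), the expected number of these chains is at most $(T+1)|H|/B$. Adding the elements that are not rainbow completes the proof. ■

### B.4. Proof of Theorem 7

Take $B=8TR$, so that $D\ge(16T^2R)^{6T}=(2TB)^{6T}$. Choose a uniformly random multiset $\Gamma$ of $D$ elements of $A$, and an independent random marking. By Lemma 15, the expected number of chains needed to partition $\Gamma$ is at most
$$\frac{4TD}B=\frac D{2R}\le\frac s2.$$
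By Markov's inequality, $s$ chains suffice with probability at least $1/2$. Hence for some fixed marking, at least half of the $h(d,D)$ multisets split into at most $s$ chains.

Use the monomial order of this marking. Suppose $\Gamma$ splits into chains of lengths $m_1,\dots,m_j$, with $j\le s$. By Lemma 14, $\mathbf e^\Gamma$ is a leading monomial of $E_{m_1}(V)\cdots E_{m_j}(V)$, which is contained in $E_D(V;s)$. Thus $E_D(V;s)$ has at least $h(d,D)/2$ distinct leading monomials. ■
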